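# The Price of Discarding the Gradient History in Inexact Dual Fast Gradient Methods for Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Two inexact dual fast gradient methods are compared on separable, strongly convex problems with compact local sets. One stores a weighted sum of past gradients, and the other uses only the last gradient. For a total inner error of at most $\delta/2$, the published estimates for both contain a term of order $k\delta$. We show that the methods behave differently when the coupling consists of strictly feasible linear inequalities. For every $\delta>0$, the method with history has bounded multipliers, and its averaged primal point has suboptimality at most $\delta/2+\mathcal O(1/k)$. Its best constraint violation among iterations $k/2,\dots,k$ is $\mathcal O(1/k^2)$. The constants depend on the problem and on an upper bound for $\delta$, and the level $\delta/2$ is sharp. In contrast, on one explicit problem with three constraints, admissible inner errors keep the limiting suboptimality of the method without history above $\sqrt\delta/2$ for every $\delta\le1$, and make its dual gap grow linearly for large $\delta$. For equality constraints, we determine the exact worst-case threshold of $\delta$ at which the latter method loses stability.

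**Keywords** Convex optimization · Dual decomposition · Inexact gradient method · Error accumulation · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C46 · 65K05

## 1 Introduction

Dual decomposition splits a separable problem into inner subproblems that are coordinated by a multiplier. When the objective is strongly convex, the multiplier can be updated by a fast gradient method. The subproblems are rarely solved exactly, so the effect of their errors on a long run has to be understood.

Necoara and Nedelcu [2] studied Algorithm IDFG, which is based on Nesterov's scheme [3] and stores a weighted sum of all past gradients. Li, Wu, Wu, Long and Wang [1] proposed Algorithm IDFGP, which follows [4,5] and uses only the last gradient. They present the absence of history as the essential difference between the methods. With a fixed inner accuracy $\delta$, both papers obtain suboptimality $\mathcal O(k^{-2}+k\delta)$ and constraint violation $\mathcal O(k^{-2}+\sqrt{\delta/k})$, and both conclude that their method accumulates errors.

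This conclusion agrees with the theory of Devolder, Glineur and Nesterov [6], by which a dimension-free guarantee $\mathcal O(k^{-p}+k^q\delta)$ for general inexact oracles requires $q\ge p-1$. Accumulation can be reduced by changing the method [7], or by letting the errors decay quickly [8,9]. On a compact feasible set, d'Aspremont [10] bounds the error term of the scheme in [3] by a multiple of the diameter times the gradient error, which here is of order $\sqrt\delta$. More recently, performance estimation has given refined estimates and lower bounds under absolute gradient errors [11], as well as optimized methods for inexactly smooth functions [12]. To our knowledge, none of these works separates IDFG from IDFGP or gives either unmodified method a limiting error of order $\delta$.

In this paper, we show that discarding the history has a price. For strictly feasible inequality constraints and compact local sets, we prove that IDFG reaches the error level $\delta/2$ for every $\delta>0$. The reason is that its momentum term is nonnegative, and an exact identity limits the total amount of it. This is consistent with [6], since the remainder in our suboptimality estimate is of order $1/k$. We then give one problem of the same class on which IDFGP can stall at the level $\sqrt\delta$, and can diverge when $\delta$ is large. Finally, we consider equality constraints, which are also allowed in [1]. We prove that the worst-case stability threshold of IDFGP is exactly $5\gamma^2/(16L_d)$, where $\gamma$ is a feasibility radius and $L_d$ is the dual Lipschitz constant. Our lower bounds concern arbitrary inner solutions that pass the stopping test of [1], rather than a particular inner solver.

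Several tools come from earlier work. Slater points were used to bound dual subgradient iterates in [13]. Our boundedness proof uses the fluid-limit technique of queueing theory [14]. Rotating trajectories serve as counterexamples for the heavy-ball method in [15], and fitting a convex problem to a prescribed run is the interpolation idea of [16].

## 2 Problem Statement and Dual Decomposition

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the projection onto the nonnegative orthant. Inequalities between vectors are componentwise. The space $\mathbb C^n$ is identified with $\mathbb R^{2n}$.

### 2.1 Problem Statement

Consider the problem
$$
g^*:=\min_x\ g(x):=\sum_{i=1}^N g_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i\le b,\quad x\in X:=\prod_{i=1}^NX_i, \tag{1}
$$
where $b\in\mathbb R^m$ and $A\ne0$. The following assumption holds throughout.

**Assumption 1** Each $X_i$ is nonempty, compact and convex. Each $g_i$ is continuously differentiable and $\sigma_i$-strongly convex.

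Except in Sect. 4.2, we also require strict feasibility, as in [1, Remark 3.1(ii)].

**Assumption 2** There is $\check x\in X$ with $\gamma:=\min_j(b-A\check x)_j>0$.

Define
$$
\mathcal L(x;\lambda):=g(x)+\langle\lambda,Ax-b\rangle,\qquad d(\lambda):=\min_{x\in X}\mathcal L(x;\lambda),\qquad L_d:=\sum_{i=1}^N\frac{\|A_i\|^2}{\sigma_i}.
$$
Then $d^*:=\max_{\lambda\ge0}d(\lambda)=g^*$. We also put
$$
V(x):=\|[Ax-b]_+\|_\infty,\qquad M:=\max_{x\in X}\|Ax-b\|_1,\qquad \Lambda:=\frac{g(\check x)-d(0)}\gamma .
$$

### 2.2 The Two Algorithms

Both methods start from $\lambda^0=\mu^0=0$. At iteration $k$, they receive a point $\tilde x^k\in X$ with
$$
\mathcal L(\tilde x^k;\mu^k)-d(\mu^k)\le\delta/2 \tag{2}
$$
and compute
$$
y^k:=b-A\tilde x^k,\qquad \lambda^{k+1}:=\Big[\mu^k-\frac{y^k}{2L_d}\Big]_+ .
$$
A run satisfying (2) for all $k$ is called a *$\delta$-run*. The methods differ in the next query point and in the averaging weights.

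**Algorithm IDFG** [2]. With $a_k:=(k+1)/2$, $S_k:=(k+1)(k+2)/4$ and $\tau_k:=a_k/S_k=2/(k+2)$, set
$$
Z^k:=-\frac1{2L_d}\sum_{j=0}^ka_jy^j,\qquad z^k:=[Z^k]_+,
$$
$$
\mu^{k+1}:=(1-\tau_{k+1})\lambda^{k+1}+\tau_{k+1}z^k,\qquad \bar x^k:=\frac1{S_k}\sum_{j=0}^ka_j\tilde x^j .
$$

**Algorithm IDFGP** [1]. With $\lambda^{-1}=0$, $\theta_{-1}=\theta_0=1$ and $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$, set
$$
\beta_k:=\theta_k(\theta_{k-1}^{-1}-1),\qquad \mu^k:=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1}),\qquad \bar x^k:=\theta_k^2\sum_{j=0}^k\frac{\tilde x^j}{\theta_j}.
$$

Since $\frac12\le\theta_{k+1}^{-1}-\theta_k^{-1}\le\frac12+\frac{\theta_k}8$ for $k\ge0$, we have
$$
\theta_k\sim\frac2k,\qquad 0\le1-\beta_k\le\min\Big\{1,\frac4{k+2}\Big\},\qquad 1-\beta_k=\frac3k+\mathcal O\Big(\frac{\ln k}{k^2}\Big). \tag{3}
$$

Condition (2) is the sum of the blockwise tests in [1, Eq. (8)], with $\delta=\sum_i\delta_i$. Our examples have $N=1$. Replacing an example by $N$ identical blocks $(g/N,A/N,X)$ preserves $d$, $L_d$ and the multipliers, and gives $\delta_i=\delta/N$.

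### 2.3 Basic Estimates

Dividing $(A,b)$ by $\sqrt{2L_d}$ and multiplying all multipliers by $\sqrt{2L_d}$ maps $\delta$-runs to $\delta$-runs. Therefore **we take $L_d=1/2$ in all lemmas and proofs**, so that the stepsize is one.

Put $f(\lambda):=d(0)-d(\lambda)$ and $\ell_x(\lambda):=d(0)-\mathcal L(x;\lambda)$. Then $f=\max_{x\in X}\ell_x$ and $f(0)=0$. The affine function $\ell_k:=\ell_{\tilde x^k}$ has gradient $y^k$. Taking $x=\check x$ gives
$$
f(\lambda)\ge\gamma(\|\lambda\|_1-\Lambda),\qquad\lambda\ge0. \tag{4}
$$
The Cauchy–Schwarz inequality gives $\|Ax\|^2\le\frac12\sum_i\sigma_i\|x_i\|^2$. By strong convexity, every convex combination $\bar x=\sum_jw_jx^j$ therefore satisfies
$$
g(\bar x)\le\sum_jw_jg(x^j)-\sum_jw_j\|A(x^j-\bar x)\|^2. \tag{5}
$$

The first lemma refines the inexact oracle inequality of [6].

**Lemma 2.1** *Suppose that (2) holds. For $x\in X$, $y=b-Ax$, $0<w<1$ and $\lambda\in\mathbb R^m$,*
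$$
\ell_x(\mu^k)-\ell_k(\mu^k)\le\frac\delta{2w}-(1-w)\|y-y^k\|^2, \tag{6}
$$
$$
f(\lambda)-\ell_k(\lambda)\le\Big(\sqrt{\delta/2}+\tfrac12\|\lambda-\mu^k\|\Big)^2\le\delta+\tfrac12\|\lambda-\mu^k\|^2. \tag{7}
$$

*Proof* Comparing $\tilde x^k$ with $wx+(1-w)\tilde x^k$ in (2) and using (5) gives (6). It follows that
$$
\ell_x(\lambda)-\ell_k(\lambda)\le\frac\delta{2w}+\frac{\|\lambda-\mu^k\|^2}{4(1-w)}.
$$
Taking the maximum over $x$ and the infimum over $w$ gives (7). □

## 3 The Method with History

In this section, we analyze Algorithm IDFG. Write $G^k:=\mu^k-\lambda^{k+1}$, and call $p^k:=\tau_{k+1}z^k\ge0$ the momentum. The projection step gives
$$
G^k\le y^k,\qquad (y^k_i-G^k_i)\lambda_i^{k+1}=0\quad(i=1,\dots,m),\qquad\|G^k\|\le\|y^k\|. \tag{8}
$$

### 3.1 Boundedness of the Multipliers

The next lemma limits the total momentum. It holds for arbitrary vectors $y^k$, and it is the step for which the history matters.

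**Lemma 3.1** *For all $k\ge0$ and $i=1,\dots,m$,*
$$
\sum_{j=0}^kz^j=\frac12\Big((k+3)\mu^{k+1}+\sum_{j=1}^k\mu^j\Big)+\sum_{j=0}^ka_jG^j, \tag{9}
$$
$$
\sum_{j=0}^kz^j_i\le(k+2)\max_{j\le k+1}\mu_i^j. \tag{10}
$$

*Proof* Summing $(j+3)\mu^{j+1}=(j+1)(\mu^j-G^j)+2z^j$ gives (9). By (8), the last sum in (9) is at most $-Z^k$. Hence (10) holds whenever $Z_i^k>0$.

For general $k$, apply this at the last index $k'\le k$ with $Z_i^{k'}>0$. The later terms on the left of (10) vanish. If there is no such index, the whole sum vanishes. □

We also need a form of the usual energy estimate [3,5]. Let $E_{-1}:=0$ and
$$
E_k:=f(\lambda^{k+1})+\frac{\|z^k\|^2}{2S_k}.
$$
Since $\tau_{k+1}^2S_k\le1$, inequality (4) gives
$$
\gamma\|\lambda^{k+1}\|_1+\tfrac12\|p^k\|^2\le E_k+\gamma\Lambda. \tag{11}
$$

**Lemma 3.2** *Every $\delta$-run satisfies $E_k\le(1-\tau_k)E_{k-1}+\delta$. The term $\delta$ can be omitted if $\|G^k\|\ge4\sqrt\delta$.*

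*Proof* Put $z:=z^{k-1}$, where $z^{-1}:=0$, and $z^+:=[z-a_ky^k]_+$. Then $0\le z^k\le z^+$ and
$$
a_k\langle y^k,z^+\rangle=\langle z-z^+,z^+\rangle=\tfrac12\big(\|z\|^2-\|z^+\|^2-\|z-z^+\|^2\big).
$$
The point $\lambda^{k+1}$ minimizes $\ell_k+\frac12\|\cdot-\mu^k\|^2$ on $\mathbb R^m_+$. Compare it with $(1-\tau_k)\lambda^k+\tau_kz^+$. Using $\ell_k\le f$, $\ell_k(0)\le0$ and $\tau_k^2\le1/S_k$, we obtain
$$
\ell_k(\lambda^{k+1})+\tfrac12\|G^k\|^2\le(1-\tau_k)f(\lambda^k)+\frac{\|z\|^2-\|z^k\|^2}{2S_k}.
$$
By (7), the left side is at least $f(\lambda^{k+1})-\delta$. It is at least $f(\lambda^{k+1})$ if $\|G^k\|\ge4\sqrt\delta$. Since $1-\tau_k=S_{k-1}/S_k$, both claims follow. □

Lemma 3.2 alone allows linear growth. Together with Lemma 3.1, it yields boundedness at every inner accuracy.

**Proposition 3.1** *Suppose that Assumptions 1 and 2 hold, and let $\delta>0$. There is $B<\infty$, depending only on the problem and on $\delta$, such that every $\delta$-run of IDFG satisfies $\|\mu^k\|_\infty\le B$ for all $k$. If $\delta\le\gamma^2/(128L_d)$, one can take*
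$$
B=\frac{5(4L_d\Lambda+\gamma)^2}{2L_d\gamma}.
$$

*Proof* By (11), it suffices to bound $E_k$.

*Step 1: Small $\delta$.* Suppose that $\delta\le\gamma^2/64$, and put $R:=2\Lambda+\gamma$. If $\|G^k\|\ge\gamma/2$, then $E_k\le[E_{k-1}]_+$ by Lemma 3.2. Otherwise, (7), (8) and $\ell_k(0)\le0$ give
$$
f(\lambda^{k+1})\le\tfrac\gamma2\|\lambda^{k+1}\|+\tfrac{\gamma^2}4 .
$$
With (4), this yields $\|\lambda^{k+1}\|\le R-\gamma/2$, $\|\mu^k\|\le R$ and $f(\lambda^{k+1})\le R^2/2$.

Let $c:=\tau_ka_k=\tau_k^2S_k\in[\frac12,1]$. Since $\tau_kz^{k-1}\le\mu^k$,
$$
\tau_kz^k\le[\mu^k-cy^k]_+\le(1-c)\mu^k+c\lambda^{k+1}.
$$
Thus $\|z^k\|^2/(2S_k)\le R^2$ in this case. By induction, $E_k\le2R^2$ for all $k$. Then (11) gives $\|\mu^k\|\le5R^2/\gamma$, which is the stated bound after rescaling.

*Step 2: A window before a record.* Now let $\delta$ be arbitrary, and suppose that there is no uniform bound. Choose a sequence of runs and indices $K$ with
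$$
H:=E_K=\max_{k\le K}E_k\to\infty .
$$
All limits below are taken along this sequence. Put $T:=\lfloor H/(4\delta)\rfloor$. Lemma 3.2 gives $T\le(K+1)/4$. It also shows that, on the window $K-T\le k\le K$, we have $E_k\ge3\delta T$ and $E_k-\delta k$ is nonincreasing.

By (11), $\mu^k=\mathcal O(T)$ for $k\le K+1$, and $p^k=\mathcal O(\sqrt T)$ for $k\le K$. Hence (10) gives
$$
\sum_{k=K-T}^K\|p^k\|_1=\mathcal O(T),\qquad\sum_{k=K-T}^K\|p^k\|^2=\mathcal O(T^{3/2}). \tag{12}
$$

*Step 3: Passage to the limit.* For $t\in[0,1]$, let $k(t):=K-T+\lfloor tT\rfloor$. On the window,
$$
\mu^{k+1}-\mu^k=-G^k-\tau_{k+1}\lambda^{k+1}+p^k,
$$
and the first two terms on the right are bounded. By (12) and Helly's selection theorem, we may assume that, for every $t$,
$$
\frac{\mu^{k(t)}}T\to\mu(t),\qquad\frac1T\sum_{j=k(0)}^{k(t)-1}p^j\to P(t),\qquad\frac{E_{k(t)}}T\to E(t).
$$
The limits have bounded variation. We may also assume that $T/K\to\kappa\in[0,\frac14]$, and that $y^{k(\cdot)}\to y$ and $G^{k(\cdot)}\to G$ in the weak-star topology of $L^\infty$. With $c(t):=2\kappa/(1-\kappa+\kappa t)$, it follows that
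$$
\mu'=-G-c\mu+P'\quad\text{a.e.} \tag{13}
$$
Moreover, $E\ge3\delta$, the function $E(t)-\delta t$ is nonincreasing, and $E(1)\ge E(0)$.

Let $Y:=b-AX$ and $\varphi(\lambda):=\max_{y\in Y}\langle y,\lambda\rangle$. Compactness of $X$ gives $f=\varphi+\mathcal O(1)$ and $\ell_k=\langle y^k,\cdot\rangle+\mathcal O(1)$, uniformly. Passing to the limit in (2) and (8), and using (12) in the definition of $E_k$, we obtain for almost every $t$
$$
y(t)\in Y,\qquad \langle y(t),\mu(t)\rangle=\varphi(\mu(t))=E(t),\qquad (y_i(t)-G_i(t))\,\mu_i(t)=0. \tag{14}
$$

We claim that also
$$
y_iP_i'=0\quad\text{a.e.} \tag{15}
$$
The positive part of $Z_i^{k(t)}/(TK)$ is $\mathcal O(T^{-1/2})$. Along a subsequence, this function therefore either tends uniformly to $-\infty$, or converges uniformly to a Lipschitz function $\zeta\le0$ with $\zeta'=-\frac12(1-\kappa+\kappa t)y_i$.

In the first case, $P_i$ is constant. In the second, $P_i$ is locally constant on $\{\zeta<0\}$, while $\zeta'=0$ almost everywhere on $\{\zeta=0\}$. This proves (15).

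*Step 4: The contradiction.* For almost every $t$, (14) shows that $\varphi(\mu(\cdot))-\langle y(t),\mu(\cdot)\rangle$ attains its minimum at $t$. Hence $E'=\langle y,\mu'\rangle$ almost everywhere. Since $\mu\ge0$, we have $\mu_i'=0$ almost everywhere on $\{\mu_i=0\}$. By (13)–(15),
$$
E'(t)=-\sum_{i:\,\mu_i(t)>0}y_i(t)^2-c(t)E(t)<0\quad\text{a.e.}
$$
The inequality is strict because $\langle y,\mu\rangle=E>0$. As $E(t)-\delta t$ is nonincreasing, $E(1)-E(0)\le\int_0^1E'<0$. This contradicts $E(1)\ge E(0)$. □

### 3.2 Convergence Analysis

We can now estimate the suboptimality and the constraint violation. Let $\bar\mu^k:=S_k^{-1}\sum_{j=0}^ka_j\mu^j$.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold. Let $\delta>0$, and let $B$ be as in Proposition 3.1. Every $\delta$-run of IDFG satisfies, for all $k\ge0$,*
$$
g(\bar x^k)-g^*\le g(\bar x^k)-d(\bar\mu^k)\le\frac\delta2+\frac{10mL_dB^2+4MB}{k+1}, \tag{16}
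$$
$$
V(\bar x^k)\le\frac{6L_dB}{k+1},\qquad\min_{k/2\le j\le k}V(\bar x^j)\le\frac{64mL_dB}{(k+1)^2}. \tag{17}
$$

*Proof* We have $[A\bar x^k-b]_+=z^k/S_k$. The first estimate in (17) follows from $\tau_{k+1}z^k\le\mu^{k+1}$. By (10),
$$
\sum_{j=0}^kS_jV(\bar x^j)\le m(k+2)B .
$$
At least $(k+1)/2$ indices lie in $[k/2,k]$, and each has $S_j\ge(k+2)^2/16$. This gives the second estimate.

To prove (16), put $\bar y:=b-A\bar x^k$. By (8),
$$
\begin{aligned}
\langle y^j,\mu^j\rangle&=\langle y^j,G^j\rangle-\tfrac12\|G^j\|^2+\tfrac12\big(\|\mu^j\|^2-\|\lambda^{j+1}\|^2\big)\\
&\le\tfrac12\|y^j-\bar y\|^2+\langle\bar y,G^j\rangle+\tfrac12\big(\|\mu^j\|^2-\|\lambda^{j+1}\|^2\big).
\end{aligned} \tag{18}
$$
By (9) and (10), each coordinate of $\sum_{j\le k}a_jG^j$ is a difference of two numbers in $[0,(k+2)B]$. Therefore
$$
\sum_{j=0}^ka_j\langle\bar y,G^j\rangle\le(k+2)MB .
$$
Next, $\mu^{j+1}\le\lambda^{j+1}+p^j$ implies $(\mu_i^{j+1})^2-(\lambda_i^{j+1})^2\le2Bp_i^j$. Since $a_jp^j\le z^j$, summation by parts and (10) give
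$$
\frac12\sum_{j=0}^ka_j\big((\mu_i^j)^2-(\lambda_i^{j+1})^2\big)\le\frac{kB^2}4+B\sum_{j=0}^kz_i^j\le\frac54(k+2)B^2 .
$$

Finally, (2) reads $g(\tilde x^j)\le d(\mu^j)+\delta/2+\langle y^j,\mu^j\rangle$. Average this with the weights $a_j/S_k$. The variance term in (18) is absorbed by (5), and $d$ is concave. Hence
$$
g(\bar x^k)-d(\bar\mu^k)\le\frac\delta2+\frac{5mB^2+4MB}{k+1}.
$$
Undoing the normalization gives (16). □

*Remark 3.1* (i) Let $x^*$ be the optimal point, $\lambda^*$ an optimal multiplier and $\sigma:=\min_i\sigma_i$. By (4), $\|\lambda^*\|_1\le\Lambda$. Strong convexity of $\mathcal L(\cdot;\lambda^*)$ gives
$$
\tfrac\sigma2\|\bar x^k-x^*\|^2\le g(\bar x^k)-g^*+\Lambda V(\bar x^k).
$$
Thus $|g(\bar x^k)-g^*|$, $d^*-d(\bar\mu^k)$ and $\frac\sigma2\|\bar x^k-x^*\|^2$ are each at most $\delta/2+\mathcal O(1/k)$.

(ii) A constant $B$ valid for one $\delta$ is valid for all smaller values. On a fixed problem, the choice $\delta=\epsilon\le1$ therefore gives suboptimality and violation at most $\epsilon$ at every iteration beyond $\mathcal O(1/\epsilon)$. The algorithm is unchanged, so its accelerated estimates from [2] hold as well.

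## 4 Lower Bounds for the Method without History

In this section, we prescribe the multipliers $\lambda^k$ of IDFGP. They determine $\mu^k$, and we set $y^k:=\mu^k-\lambda^{k+1}$. It then remains to find points $\tilde x^k\in X$ that satisfy $b-A\tilde x^k=y^k$ and (2).

In such a run, the vector $\lambda^k+\theta_k^{-1}(\lambda^{k+1}-\lambda^k)$ changes by $-y^k/\theta_k$ at step $k$. Hence
$$
A\bar x^k-b=\theta_k^2\lambda^k+\theta_k(\lambda^{k+1}-\lambda^k). \tag{19}
$$

### 4.1 An Example with Three Inequality Constraints

Identify $\mathbb R^3$ isometrically with $\mathbb C\times\mathbb R$, with the last axis pointing along $(1,1,1)$. Then $(\zeta,h)$ lies in $\mathbb R^3_+$ whenever $h\ge2|\zeta|$. For $x=(\eta,u,s)\in\mathbb C\times\mathbb R^2$, let
$$
\begin{gathered}
g(x)=\|x\|^2+s,\qquad Ax=-(\eta,u),\qquad b=0,\\
X=\{x:\ |\eta|+2[u]_+\le s\le1,\ u\ge-1\}.
\end{gathered} \tag{20}
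$$
Here $L_d=1/2$, and $(0,\frac14,\frac34)$ is a strictly feasible interior point of $X$. Thus our assumptions and those of [1] hold. We have $x^*=0$ and $g^*=d(0)=0$, so both methods start at an optimal multiplier.

**Theorem 4.1** *On problem (20), the following statements hold.*

(i) *For every $0<\delta\le1$, there is a $\delta$-run of IDFGP with*
$$
\lim_{k\to\infty}\big(g(\bar x^k)-g^*\big)=\frac{\sqrt\delta}2+\frac\delta4,\qquad\liminf_{k\to\infty}kV(\bar x^k)\ge\frac{\delta^{1/4}}{\sqrt3}.
$$

(ii) *There is $\delta_1>0$ such that, for every $\delta\ge\delta_1$, some $\delta$-run of IDFGP satisfies*
$$
d^*-d(\lambda^k)\ge\frac k2-3\quad(k\ge0),\qquad\liminf_{k\to\infty}\sqrt k\,V(\bar x^k)\ge\frac1{\sqrt3}.
$$

*Proof* Let $h\ge0$ and $\varrho:=\max\{|\zeta|,h/2\}$. Every $x\in X$ satisfies $\langle\zeta,\eta\rangle+hu\le\varrho s$, so
$$
f(\zeta,h)\le\max_{0\le s\le1}\big((\varrho-1)s-s^2\big)\le\min\big\{\tfrac14[\varrho-1]_+^2,\ \varrho\big\}. \tag{21}
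$$
We also use the fact that a vector $v\in\mathbb R^3$ with nonnegative coordinate sum satisfies $\|[v]_+\|_\infty\ge\|v\|/\sqrt6$.

(i) Put $s(\omega):=2(1-\cos\omega)$, and choose $\omega_*\in(0,\pi)$ with $s(\omega_*)=s_*:=\sqrt\delta/2$. Consider the pairs
$$
\mu=\big(re^{\mathrm i\phi}(2-e^{-\mathrm i\omega}),\,2r\big),\qquad x=\big(rs(\omega)e^{\mathrm i\phi},\,0,\,rs(\omega)\big). \tag{22}
$$
If $\omega=0$ and $0\le r\le1$, then $f(\mu)-\ell_x(\mu)=0$ by (21).

If $r=1$ and $0\le\omega\le\omega_*$, then $|2-e^{-\mathrm i\omega}|^2=1+2s(\omega)$, so $f(\mu)\le s(\omega)^2/4$. Also $\ell_x(\mu)=-\frac32s(\omega)^2$. In both cases, the inner error is at most $\frac74s_*^2=\frac7{16}\delta$.

We move slowly through these pairs. Let $\chi(t):=\min\{1,[t]_+\}$. For a large integer $K$, set $\phi_0=0$ and
$$
r_k=\chi(k/K),\quad\omega_k=\omega_*\chi(k/K-1),\quad\phi_{k+1}=\phi_k+\omega_k,\quad\lambda^k=(r_ke^{\mathrm i\phi_k},2r_k).
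$$
These multipliers are nonnegative. Write $y^k=(\eta^k,u^k)$ and take $\tilde x^k=(\eta^k,u^k,|\eta^k|+2[u^k]_+)$.

The increments of $r_k$ and $\omega_k$ are $\mathcal O(1/K)$, and $1-\beta_k=\mathcal O(1/K)$ for $k\ge K$. Hence $(\mu^k,\tilde x^k)$ is within $\mathcal O(1/K)$ of the pair (22) with parameters $(r_k,\omega_k,\phi_k)$, uniformly in $k$. The inner error is Lipschitz continuous on bounded sets. For large $K$, it follows that $\tilde x^k\in X$ and that (2) holds for all $k$.

Fix such a $K$. The last coordinate of $\tilde x^k$ tends to $s_*$, and (19) gives $A\bar x^k\to0$. Thus $\bar x^k\to(0,0,s_*)$, which proves the first claim. For $k\ge2K$, the vector $\lambda^{k+1}-\lambda^k$ has coordinate sum zero and norm $\sqrt{s_*}$. The second claim follows from (3) and (19).

(ii) Set $\phi_0=0$ and
$$
\omega_k=\sqrt{\frac2{k+24}},\qquad\phi_{k+1}=\phi_k+\omega_k,\qquad\lambda^k=\Big(\frac k2e^{\mathrm i\phi_k},\,k\Big).
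$$
Then $y^k=(e^{\mathrm i\phi_k}(R_k+\mathrm iI_k),\,\beta_k-1)$, where
$$
\begin{aligned}
2R_k&=\beta_k-1+\beta_k(k-1)(1-\cos\omega_{k-1})+(k+1)(1-\cos\omega_k),\\
2I_k&=\beta_k(k-1)(\sin\omega_{k-1}-\sin\omega_k)-\big(2+(1-\beta_k)(k-1)\big)\sin\omega_k .
\end{aligned}
$$
By (3) and $\beta_0=0$, we have $-\frac12\le R_k\le\frac{k+1}{k+24}$ and $|I_k|\le3\omega_k$. Hence $R_k^2+I_k^2\le1$, and $\tilde x^k:=(y^k,1)$ belongs to $X$. Moreover,
$$
R_k=1+\mathcal O(1/k),\qquad\mu^k=\Big(e^{\mathrm i\phi_k}\big(\tfrac k2+\mathcal O(1)+\mathrm i\,\mathcal O(\sqrt k)\big),\ k+\beta_k\Big),
$$
with real error terms. It follows that $\ell_k(\mu^k)=k/2+\mathcal O(1)$, while (21) gives $f(\mu^k)\le k/2+\mathcal O(1)$. The inner errors are thus bounded by a constant $\delta_1/2$.

The point $x=(e^{\mathrm i\phi_k},0,1)$ gives $f(\lambda^k)\ge k/2-3$. Finally, $\lambda^{k+1}-\lambda^k$ has positive coordinate sum and norm $(1+o(1))\sqrt{k/2}$. The last claim follows from (19). □

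*Remark 4.1* (i) The level $\delta/2$ in (16) is sharp. On problem (20) with $\delta\le4$, the inner solver may always return $(0,0,s)$ with $s+s^2=\delta/2$. The multipliers then stay at zero, and $g(\bar x^k)-g^*=\delta/2$.

(ii) Multiplying $X$, the multipliers and the linear coefficient of $g$ by $c>0$ multiplies all inner errors by $c^2$. Hence, for every $\delta>0$, a rescaled copy of (20) attains the orders $k\delta$ and $\sqrt{\delta/k}$ of [1, Theorems 3.1 and 3.2] along one infinite run.

(iii) It is stated after [1, Eq. (27)] that a choice of $\delta$ of order $\epsilon^{3/2}$ gives suboptimality $\mathcal O(\epsilon)$ for all $k\ge k_\epsilon$. Theorem 4.1(i) shows that this fails for large $k$, where the error can be of order $\epsilon^{3/4}$. The same run has $\|\bar x^k-x^*\|^2\to\delta/4$. Thus the bound in [1, Theorem 3.4], which tends to zero, needs an additional error term.

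### 4.2 The Exact Threshold for Equality Constraints

We now replace $Ax\le b$ by $Ax=b$ and omit the projection in IDFGP, as in [1, Remark 3.1(iii)]. Assumption 2 is replaced by
$$
\{y:\|y\|\le\gamma\}\subset b-AX. \tag{23}
$$
Lemma 2.1 and (19) remain valid, and $f(\lambda)\ge\gamma\|\lambda\|-\mathcal O(1)$ on $\mathbb R^m$. We first give a sufficient condition for stability.

**Theorem 4.2** *For equality constraints, suppose that Assumption 1 and (23) hold. If $\delta<5\gamma^2/(16L_d)$, then every $\delta$-run of IDFGP has bounded multipliers and $\|A\bar x^k-b\|=\mathcal O(1/k)$.*

*Proof* Put $v^k:=\lambda^k-\lambda^{k-1}$, so that $v^{k+1}=\beta_kv^k-y^k$. Define $D_k:=\ell_{k+1}(\mu^k)-\ell_k(\mu^k)$ and
$$
U_k:=\ell_k(\lambda^k)+\tfrac12\|\beta_kv^k\|^2+\tfrac14\|y^k\|^2=\ell_k(\mu^k)+\tfrac12\|v^{k+1}\|^2-\tfrac14\|y^k\|^2 .
$$
Use the first expression for $U_{k+1}$ and the second for $U_k$. Since $\lambda^{k+1}=\mu^k-y^k$ and $\beta_{k+1}\le1$,
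$$
\begin{aligned}
U_{k+1}-U_k&\le D_k+\tfrac38\|y^{k+1}-y^k\|^2-\tfrac18\|y^{k+1}+y^k\|^2\\
&\le\tfrac45\delta-\tfrac18\|y^{k+1}+y^k\|^2 .
\end{aligned} \tag{24}
$$
The last step is (6) with $w=5/8$. In our normalization, the hypothesis reads $\frac45\delta<\frac12\gamma^2$.

If $D_k\le-\frac32M^2-1$, the first line of (24) gives $U_{k+1}\le U_k-1$. Otherwise, (2) gives $\langle y^k+y^{k+1},\mu^k\rangle\ge2\gamma\|\mu^k\|-\mathcal O(1)$. By the second line of (24), there are therefore $R,c>0$ such that $U_{k+1}\le U_k-c$ whenever $\|\mu^k\|\ge R$.

Fix an integer $T>1+\delta/c$, and consider the indices $k,\dots,k+T-1$. If at most one of them has $\|\mu^j\|<R$, then $U_{k+T}\le U_k$.

Otherwise, take two such indices $i<j$. Both $\lambda^{i+1}$ and $\lambda^{j+1}$ have norm at most $R+M$. The recursion for $v^k$ gives
$$
\lambda^{j+1}-\lambda^{i+1}=c'v^{i+2}+\mathcal O(T^2M)\quad\text{for some }c'\ge1 .
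$$
Thus $v^{i+2}$ and $\beta_{i+1}v^{i+1}$ are bounded independently of $k$. Hence $U_{i+1}$, and then $U_{k+T}$, is at most a constant.

Consequently, $U_k$ is bounded above. Since $U_k\ge\gamma\|\mu^k\|-\mathcal O(1)$, the multipliers are bounded. The residual estimate follows from (19). □

The next theorem shows that the constant $5/16$ is exact.

**Theorem 4.3** *Let $\gamma,L_d>0$ and $\delta>5\gamma^2/(16L_d)$. There is a problem with a quadratic objective, seven equality constraints and this $L_d$, satisfying Assumption 1 and (23), on which some $\delta$-run of IDFGP has*
$$
\liminf_{k\to\infty}\frac{d^*-d(\lambda^k)}k>0 .
$$

The run is an expanding spiral together with one alternating coordinate, which makes (24) nearly tight. The plane of the spiral drifts, so that the inner solutions of different turns do not compete with each other.

*Proof* Fix $0<\rho\le1/7$. We construct a problem with $L_d=1/2$, $\gamma=1-\rho$ and inner errors at most $\frac5{16}+15\rho$. Taking $\rho$ small and rescaling as in Remark 4.1(ii) then proves the theorem.

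*Step 1: The trajectory.* For $t\ge1$, let $\phi(t):=2\sqrt{t/\rho}$ and $h(t):=\phi'(t)=(\rho t)^{-1/2}$. Define the real unit vector
$$
P(t):=\Big(\sqrt{1-t^{-1/2}}\cos\tfrac{\ln t}\rho,\ \sqrt{1-t^{-1/2}}\sin\tfrac{\ln t}\rho,\ t^{-1/4}\Big).
$$
The vector $Q(t):=\rho tP'(t)$ is orthogonal to $P(t)$, and $\|Q(t)\|\to1$.

Choose a smooth concave function $\chi$ with $\chi(t)=t$ for $t\le1/2$ and $\chi(t)=1$ for $t\ge2$. Put $\alpha(t):=\chi(t/K)$, where $K$ will be large. Subscripts denote values at integers. Set $\lambda^0=0$ and
$$
\zeta(t):=\rho t\,\alpha(t)e^{\mathrm i\phi(t)}P(t),\qquad\lambda^k:=\Big(\zeta_k,\ \frac{(-1)^k\alpha_k}{4\sqrt5}\Big)\in\mathbb C^3\times\mathbb R .
$$
Until $K$ is fixed, all estimates are uniform in $K$, because $\alpha^{(l)}(t)=\mathcal O(\alpha(t)t^{-l})$ uniformly. Constants may depend on $\rho$.

Write $y^k=(\eta^k,u^k)$. Taylor's formula and (3) give
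$$
\eta^k=-\zeta''(k)-\tfrac1{12}\zeta^{(4)}(k)-\tfrac3k\big(\zeta'(k)-\tfrac12\zeta''(k)\big)+o(\alpha_k/k).
$$
Let $\kappa(t):=1+\rho\big(\frac92+2t\alpha'(t)/\alpha(t)\big)\in[1,1+\frac{13}2\rho]$. Computing the derivatives yields
$$
\eta^k=\alpha_ke^{\mathrm i\phi_k}\Big(P_k-\mathrm ih_k\big((\kappa_k-1)P_k+2Q_k\big)+\frac{W_k}k+o(1/k)\Big), \tag{25}
$$
where $W$ is a real vector function with $W=\mathcal O(1)$ and $W'=\mathcal O(1/t)$ for large $t$. In particular,
$$
s_k:=\|\eta^k\|=\alpha_k\big(1+H_k/k+o(1/k)\big),\qquad H=\mathcal O(1),\quad H'=\mathcal O(1/t). \tag{26}
$$
Put $\xi^k:=\zeta_{k+1}-\eta^k$ and $r_k:=\|\xi^k\|$. Then
$$
\xi^k=\rho k\alpha_ke^{\mathrm i\phi_k}\big(e^{\mathrm ih_k}P_k+\mathcal O(1/k)\big),\qquad r_k=\alpha_k(\rho k+\mathcal O(1)). \tag{27}
$$
Also $u^k=(-1)^k\alpha_k(1+\mathcal O(1/k))/\sqrt5$, and the last coordinate of $\mu^k$ is $\frac34u^k(1+\mathcal O(1/k))$.

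*Step 2: The problem.* Define
$$
c_k:=\rho\int_0^kt\,\alpha(t)\alpha'(t)\,dt .
$$
This sequence is eventually constant. Since $\alpha$ and $t\alpha(t)$ are nondecreasing,
$$
0\le c_k\le\tfrac12\rho k\alpha_k^2,\qquad c_j-c_k\ge\rho k\alpha_k(\alpha_j-\alpha_k)\quad\text{for all }j,k. \tag{28}
$$
For constants $c_*,\Gamma>0$ chosen below, let $X\subset\mathbb R^7\times\mathbb R$ be the closed convex hull of the points
$$
\tilde x^j:=(y^j,c_j/\Gamma)\quad(j\ge0),\qquad(y,c_*/\Gamma)\quad(\|y\|\le1-\rho).
$$
For $x=(y,s)$, set $g(x):=\|x\|^2+\Gamma s$, $Ax:=-y$ and $b:=0$. Then $X$ is compact, $L_d=1/2$, and (23) holds with $\gamma=1-\rho$.

Put $w^k:=(\eta^k,-u^k/4)$. Bounding $-\|y\|^2$ by its tangent at $w^k$ gives
$$
\ell_x(\mu^k)-\ell_k(\mu^k)\le T_k(x)+c_k^2/\Gamma^2,
$$
where
$$
T_k(x):=\langle\mu^k-2w^k,y-y^k\rangle+\|y^k-w^k\|^2-\Gamma s+c_k .
$$
Since $T_k$ is affine, it suffices to bound it on the points generating $X$.

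The first block of $\mu^k-2w^k$ is $\xi^k$. With hats denoting normalized vectors, for large $j$ and $k$ we have
$$
T_k(\tilde x^j)=R_{kj}+C_{kj}+\frac{r_k}2\Big(s_k\|\hat\xi^k-\hat\eta^k\|^2-s_j\|\hat\xi^k-\hat\eta^j\|^2\Big), \tag{29}
$$
where
$$
R_{kj}:=r_k(s_j-s_k)-(c_j-c_k),\qquad C_{kj}=\big(\tfrac54+\mathcal O(1/k)\big)u^k(u^j-u^k)+\tfrac{25}{16}(u^k)^2 .
$$
By (28),
$$
R_{kj}\le(r_k-\rho k\alpha_k)(\alpha_j-\alpha_k)+r_k\big((s_j-\alpha_j)-(s_k-\alpha_k)\big). \tag{30}
$$

*Step 3: Two large indices.* We claim that there is $n_0$, independent of $K$, such that
$$
T_k(\tilde x^j)\le\tfrac5{16}+14\rho\qquad(j,k\ge n_0). \tag{31}
$$
Otherwise, take a sequence of violating triples $(K,j,k)$ with $n:=\min\{j,k\}\to\infty$.

Concavity and monotonicity give $\alpha_k\le\alpha_jk/n$. By (25)–(27) and (30), all terms of (29) except the final negative one are at most $\mathcal O(\alpha_j\alpha_kk/n)$. As (29) is positive, $\|\hat\xi^k-\hat\eta^j\|^2=\mathcal O(1/n)$. Hence
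$$
\|e^{\mathrm i\phi_j}P_j-e^{\mathrm i\phi_k}P_k\|=\mathcal O(n^{-1/2}). \tag{32}
$$
Comparing the moduli of the third coordinates gives $|j^{-1/4}-k^{-1/4}|=\mathcal O(n^{-1/2})$. Thus $\tau:=\ln(j/k)\to0$, and
$$
P_j-P_k=\frac\tau\rho\big(Q_k+o(1)\big),\qquad\phi_j-\phi_k=(1+o(1))\frac\tau{\rho h_k}=(1+o(1))(j-k)h_k. \tag{33}
$$

Write $\phi_j-\phi_k=2\pi l+\psi$, with $l\in\mathbb Z$ and $|\psi|\le\pi$. The square of the left side of (32) equals
$$
\|P_j-P_k\|^2+|e^{\mathrm i\psi}-1|^2\langle P_j,P_k\rangle .
$$
Therefore $\tau$ and $\psi$ are $\mathcal O(h_k)$. It follows from (33) that $l$ and $\nu:=\psi/h_k$ are bounded, and that $P_j-P_k=h_k(2\pi lQ_k+o(1))$. By (25) and (27),
$$
e^{-\mathrm i\phi_k}(\hat\eta^j-\hat\xi^k)=h_k\big(\mathrm i(\nu-\kappa_k)P_k+(2\pi l-2\mathrm i)Q_k+o(1)\big).
$$
The same formula holds for $\hat\eta^k-\hat\xi^k$, with $l=\nu=0$.

Since $j/k\to1$, (26) and (30) give $R_{kj}\le o(\alpha_k^2)$. Let $e=1$ if $j-k$ is odd and $e=0$ otherwise. Then $C_{kj}=\alpha_k^2(\frac5{16}-\frac e2+o(1))$, so (29) gives
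$$
T_k(\tilde x^j)\le\alpha_k^2\Big(\frac5{16}-\frac e2+\kappa_k\nu-\frac{\nu^2}2-2\pi^2l^2+o(1)\Big).
$$
If $l\ne0$, the right side is eventually negative, because $\kappa_k\le2$. If $l=0$, then $\nu=j-k+o(1)$ by (33). For $\kappa\in[1,2]$,
$$
\max_{q\in\mathbb Z}\Big(\kappa q-\frac{q^2}2-\frac12\mathbf 1_{\{q\text{ odd}\}}\Big)=2(\kappa-1).
$$
Hence $T_k(\tilde x^j)\le\frac5{16}+13\rho+o(1)$. This contradiction proves (31).

*Step 4: The remaining points.* For $j<n_0$, we have $\|y^j\|\le C/K$ with $C$ independent of $K$. Choose $k_1\ge\max\{n_0,8C\}$ and $K\ge2k_1$. For $k\ge k_1$, we then have $\|y^j\|\le\alpha_k/8$, and (26)–(28) give
$$
T_k(\tilde x^j)\le r_k\big(\tfrac18\alpha_k-s_k\big)+c_k+\mathcal O(\alpha_k^2)\le\alpha_k^2\big(-\tfrac38\rho k+\mathcal O(1)\big).
$$
This is negative once $k_1$ is large enough, independently of $K$.

For $k<k_1$, the quantities $\mu^k$, $y^k$, $w^k$ and $c_k$ are $\mathcal O(1/K)$. The vectors $y^j$ are uniformly bounded and $c_j\ge0$. Thus $T_k(\tilde x^j)\le\mathcal O(1/K)$ for every $j$. We now fix $K$ so large that (31) holds for all $j,k\ge0$.

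For $\|y\|\le1-\rho$,
$$
T_k(y,c_*/\Gamma)\le r_k(1-\rho-s_k)+\mathcal O(1)-c_* .
$$
Since $s_k\to1$, a large $c_*$ makes this negative for every $k$. Finally, choose $\Gamma$ with $c_k^2/\Gamma^2\le\rho$ for all $k$.

All inner errors are now at most $\frac5{16}+15\rho$. By (23),
$$
d^*-d(\lambda^k)\ge f(\lambda^k)\ge(1-\rho)\rho k-\mathcal O(1),
$$
which proves the theorem. □

## 5 Conclusions

We have shown that two inexact dual fast gradient methods with published estimates of the same order respond differently to persistent inner errors. For strongly convex problems with compact local sets and strictly feasible linear inequalities, the method with history reaches the sharp level $\delta/2$ at every inner accuracy. The method without history can stall at the level $\sqrt\delta$, and can diverge linearly when $\delta$ is large. For equality constraints with feasibility radius $\gamma$, its worst-case stability threshold is $5\gamma^2/(16L_d)$. The behavior at this threshold, the threshold for fewer than seven equalities, and the exact threshold for inequality constraints remain open.
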